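# Finite Penalty Updating Without Constraint Qualifications in Derivative-Free Global Optimization of Tame Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Di Pillo, Lucidi and Rinaldi gave a derivative-free rule for updating the parameter of an exact penalty function in global optimization. Their test does not use the accuracy of the unconstrained solver. It makes finitely many updates if the data are smooth and the Mangasarian–Fromovitz condition holds at the global solutions. We give a randomized test, also independent of the solver's accuracy, that uses $(n+1)^2$ exact evaluations in dimension $n$. Consider a feasible problem on a box with locally Lipschitz data, and let the optimality gaps of the solver tend to zero. Then, almost surely, all accumulation points are global solutions. If the data are also tame, that is, definable in an o-minimal structure, the number of updates is almost surely finite if and only if the penalty function is exact. Neither smoothness nor a constraint qualification is required. For globally subanalytic data, updating an exponent as well removes the exactness hypothesis. Finite updating also holds under the original smooth hypotheses. Finally, no convergent rule based on local information can achieve the equivalence for all $C^\infty$ data.

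**Keywords** Global optimization · Exact penalty functions · Derivative-free methods · Gradient sampling · O-minimal structures

## 1 Introduction

An exact penalty function reduces a constrained global optimization problem to a single unconstrained one, once the penalty parameter has passed a threshold. The threshold is unknown, so an algorithm needs a rule for updating the parameter. A good rule should stop updating whenever a threshold exists.

This goal is well understood when the penalized problems are solved exactly. Dolgopolik characterized exactness [1] and related it to the finite termination of global penalty methods and to the boundedness of their parameters [2, 3]. Exactness for semialgebraic data is studied in [4]. If the solver certifies its optimality gap, an elementary rule suffices (Remark 2.1). However, derivative-free solvers such as DIRECT [5] give no certificate. An infeasible output may then be due either to a weak penalty or to an inaccurate minimization, and the rule must tell these apart.

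Di Pillo, Lucidi and Rinaldi introduced a test that does not involve the gap, first with derivatives [6] and then without them [7]. For continuously differentiable data, they proved that accumulation points are global solutions. They also proved that the updates are finite in number if the Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at every global solution [7, Theorems 3.1 and 3.2]. MFCQ is much stronger than exactness, and their test can update forever on a polynomial problem for which every parameter is exact (Example 5.1).

We close the gap between these two conditions for tame problems. Throughout, the problem is feasible, the variables are bounded, the data are locally Lipschitz, and the solver's gaps tend to zero at an unknown rate. Our test has the following properties, almost surely:

- every accumulation point is a global solution (Theorem 3.1);
- for tame data, the updates are finite in number if and only if the penalty function is exact (Theorem 3.2);
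- for globally subanalytic data, they are always finite in number if the exponent of the penalty term is updated too (Corollary 3.1);
- for $C^1$ data, tame or not, and an $\ell_q$ penalty with $1<q<\infty$, they are finite in number under a local error bound, which is weaker than MFCQ (Theorem 3.3).

Several ingredients come from earlier work. Comparing a stationarity measure with the constraint violation is an idea used by Glad and Polak [8]. The measure used here is that of gradient sampling [9], which has a derivative-free version [10] and has been combined with penalty functions [11]. Exactness of fractional powers for analytic and subanalytic data is due to Warga [12] and Dedieu [13].

The central step is Proposition 3.1. It shows that exactness alone forces a lower bound on convex combinations of nearby gradients, uniformly in the penalty parameter. Its proof follows the curve selection argument by which Milnor showed that two nonnegative polynomials cannot have opposite nonzero gradient directions near a common zero [14, Sect. 3]. It is also related to the Kurdyka–Łojasiewicz inequalities [15, 16]. To our knowledge, this bound and the resulting equivalence are new.

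Section 2 fixes the setting. Section 3 contains the algorithm and its analysis. Section 4 gives a consequence for local searches, Section 5 contains two negative results, and Section 6 concludes.

## 2 Preliminaries

We seek a global solution of
$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad l\le x\le u, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $l,u\in\mathbb R^n$. An equality may be written as two inequalities. The following assumption is always in force.

**Assumption 2.1** The functions $f$ and $g$ are locally Lipschitz, and the feasible set $\mathcal F$ is nonempty.

Let $f^\star$ be the optimal value and $\mathcal S$ the compact set of global solutions. We measure infeasibility as in [7]. Put $s(x)=(l-x,\,x-u)$, fix $a_1,\dots,a_{2n}>0$ and $1\le q\le\infty$, and define
$$\Omega=\{x: s_i(x)<a_i\ \ \forall i\},\qquad G(x)=\Big(g(x),\Big(\frac{s_i(x)}{a_i-s_i(x)}\Big)_{i=1}^{2n}\Big),\qquad v(x)=\|G(x)^+\|_q ,$$
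where $^+$ denotes the componentwise positive part. The set $\Omega$ is a bounded open box. On $\Omega$, the function $v$ is locally Lipschitz, vanishes exactly on $\mathcal F$, and has compact sublevel sets.

Fix $\varepsilon_0>0$, $\sigma\in(0,1)$ and $\beta\in\{1,\frac12\}$. For each *level* $j=0,1,\dots$, let $\varepsilon_j=\sigma^j\varepsilon_0$, $\alpha_j=\beta^j$, and
$$\omega_j(t)=\varepsilon_j\min\{1,t\}^{1-\alpha_j},\qquad \varphi_j(t)=\int_0^t\frac{d\theta}{\omega_j(\theta)},\qquad P_j(x)=f(x)+\varphi_j(v(x)).$$
For $\beta=1$ we obtain $P_j=f+v/\varepsilon_j$, the penalty function of [7]. For $\beta=\frac12$ the exponent changes too, since $\varphi_j(t)=t^{\alpha_j}/(\alpha_j\varepsilon_j)$ on $[0,1]$. In both cases $\varphi_j$ is concave and semialgebraic, and
$$\omega_j\le\varepsilon_j,\qquad \omega_{j+1}\le\sigma\omega_j,\qquad \varphi_j(t)\ge t/\varepsilon_j,\qquad \varphi_{j+1}\ge\varphi_j/\sigma. \tag{2}$$
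Thus $P_j$ is continuous on $\Omega$, has compact sublevel sets, and satisfies $\min_\Omega P_j\le f^\star$.

**Definition 2.1** Level $j$ is *exact* if $\min_\Omega P_j=f^\star$. We denote by $j^\star$ the least exact level, with $j^\star=\infty$ if there is none.

By (2), for $j>j^\star$ the set of global minimizers of $P_j$ is $\mathcal S$. Hence, for $\beta=1$, the condition $j^\star<\infty$ is the usual global exactness property.

**Remark 2.1** Let $\beta=1$ and $j>j^\star$. If $P_j(x)\le f^\star+\delta$, then $(1/\varepsilon_j-1/\varepsilon_{j^\star})v(x)\le\delta$. So, when a bound $\delta$ on the gap is known, the rule "update if $v(x)>\delta$" makes finitely many updates. No such bound is available below.

**Definition 2.2** Problem (1) is *tame* if $f$ and $v$, restricted to $\Omega$, are definable in a common o-minimal structure on the real field.

For $q$ rational or infinite, this covers semialgebraic data, globally subanalytic data, and data built from these with exponentials and logarithms. Globally subanalytic data include real analytic functions on $\mathbb R^n$ restricted to $\Omega$, and their finite maxima and minima.

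Sets described by first-order formulas in definable objects are definable. We also use the following standard facts [17].

- **(D1)** Outside a finite set, a definable function of one variable is $C^2$ and its first two derivatives have locally constant sign. In a definable family, the number of exceptional points is uniformly bounded.
- **(D2)** If $B$ is definable and $\bar x$ lies in its closure, there is a definable curve $x:(0,t_0)\to B$ with $x(t)\to\bar x$ as $t\downarrow0$.
- **(D3)** A definable family of nonempty sets has a definable selection.
- **(D4)** Let $b_1,b_2$ be continuous, nonnegative and globally subanalytic on a compact set, and let $b_1$ vanish wherever $b_2$ does. Then $b_1\le c\,b_2^{\,a}$ for some $a,c>0$.

We write $\partial$ for the Clarke subdifferential. It is the convex hull of the limits of nearby gradients, and any null set of points may be disregarded in forming these limits [18, Theorem 2.5.1].

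The set of points of $\Omega$ where both $f$ and $v$ are differentiable is denoted by $\mathcal R$. It has full measure in $\Omega$, and it is definable if the problem is tame. The Euclidean norm is $|\cdot|$, and $d(x)$ is the $\ell_\infty$ distance from $x$ to the boundary of $\Omega$. With $e_1,\dots,e_n$ the coordinate vectors, we put
$$\Delta_hQ(y)=\Big(\frac{Q(y+he_m)-Q(y)}{h}\Big)_{m=1}^n .$$

## 3 A Derivative-Free Penalty Algorithm with a Sampled Test

Choose numbers $\tau_k\in(0,1]$ with $\sum_k\tau_k<\infty$, and set $j_0=0$. For infeasible $x\in\Omega$, let $r(x)=\min\{v(x)^2,d(x)/3\}$.

> **Algorithm 1** (iteration $k$)
>
> **Step 1.** Apply an unconstrained global solver to $P_{j_k}$, obtaining $x^k\in\Omega$. Put $v_k=v(x^k)$. If $v_k=0$, set $j_{k+1}=j_k$ and end the iteration.
>
> **Step 2.** Set
> $$r_k=r(x^k),\qquad h_k=\tau_kr_k\min\{1,v_k\},\qquad Q_k=\omega_{j_k}(v_k)\,f+v .$$
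> Draw $\xi_0^k,\dots,\xi^k_n$ uniformly from $[-1,1]^n$, independently of each other and of everything generated so far. Compute
> $$y_i^k=x^k+r_k\xi_i^k,\qquad w_i^k=\Delta_{h_k}Q_k(y_i^k),\qquad i=0,\dots,n.$$
>
> **Step 3.** If
> $$\operatorname{dist}\big(0,\operatorname{conv}\{w_0^k,\dots,w_n^k\}\big)\le v_k, \tag{3}$$
> set $j_{k+1}=j_k+1$ (an *update*). Otherwise set $j_{k+1}=j_k$.

Step 2 evaluates the data at $(n+1)^2$ points. They lie within $\ell_\infty$ distance $2r_k$ of $x^k$, and hence in $\Omega$. Test (3) is a small convex quadratic program.

The solver may be random and may depend on the whole past. We require only the following.

**Assumption 3.1** The gaps $\delta_k=P_{j_k}(x^k)-\min_\Omega P_{j_k}$ tend to zero almost surely.

The algorithm knows neither $\delta_k$ nor any bound on it. By (2),
$$f(x^k)\le f^\star+\delta_k,\qquad v_k\le\varepsilon_{j_k}\big(f^\star-\inf\nolimits_\Omega f+\delta_k\big). \tag{4}$$
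In particular, $\{x^k\}$ almost surely lies in a compact subset of $\Omega$.

We first show that the test detects infeasible minimizers.

**Lemma 3.1** *Let $\bar x\notin\mathcal F$ be a global minimizer of $P_j$. There are an open neighborhood $W$ of $\bar x$, a number $\pi>0$ and an index $\bar k$ with the following property. If $k\ge\bar k$, $j_k=j$ and $x^k\in W$, then the conditional probability of an update, given the history up to Step 1 of iteration $k$, is at least $\pi$.*

*Proof* Put $\bar v=v(\bar x)$ and $\bar Q=\omega_j(\bar v)f+v$. By concavity of $\varphi_j$,
$$0\le P_j(y)-P_j(\bar x)\le\frac{\bar Q(y)-\bar Q(\bar x)}{\omega_j(\bar v)}\qquad\forall y\in\Omega .$$
Hence $0\in\partial\bar Q(\bar x)$.

Let $K$ be the open $\ell_\infty$ ball with center $\bar x$ and radius $r(\bar x)/2$. Let $\Gamma$ be the essential range of $\nabla\bar Q$ on $K$. The set $\Gamma$ is compact and contains $\nabla\bar Q(y)$ for almost every $y\in K$, so $\partial\bar Q(\bar x)\subset\operatorname{conv}\Gamma$. By Carathéodory's theorem, there are $w_0,\dots,w_n\in\Gamma$ whose convex hull contains $0$.

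Each set $\{y\in K:|\nabla\bar Q(y)-w_i|<\bar v/2\}$ has positive measure $\mu_i$. Moreover, $\Delta_h\bar Q\to\nabla\bar Q$ almost everywhere as $h\downarrow0$. By Fatou's lemma, there is $\bar h>0$ such that, for $0<h\le\bar h$, each set
$$A_i(h)=\{y\in K:|\Delta_h\bar Q(y)-w_i|<\bar v/2\}$$
has measure at least $\mu_i/2$.

Since $\tau_k\to0$ and $r$ is bounded, we can choose $\bar k$ so that $h_k\le\bar h$ for $k\ge\bar k$. Since $f$ is Lipschitz on $\Omega$, we have $|\Delta_hf|\le L_f$ there for some $L_f$. Choose $W$ so small that, for $x\in W$,
$$v(x)\ge\tfrac34\bar v,\qquad K\subset x+r(x)[-1,1]^n,\qquad L_f\,|\omega_j(v(x))-\omega_j(\bar v)|\le\tfrac14\bar v .$$

Now let $k\ge\bar k$, $j_k=j$ and $x^k\in W$. If $y_i^k\in A_i(h_k)$ for all $i$, then $|w_i^k-w_i|\le\frac34\bar v\le v_k$ for all $i$, and (3) holds. The sampling cube is contained in $\Omega$, so this event has conditional probability at least $\pi=\prod_{i=0}^n\big(\mu_i/(2\operatorname{vol}\Omega)\big)$. □

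This gives convergence, with no tameness assumption.

**Theorem 3.1** *Under Assumptions 2.1 and 3.1, the following hold almost surely.*

*(i) Every accumulation point of $\{x^k\}$ is a global solution of Problem (1).*

*(ii) If the number of updates is finite, the final level is exact.*

*Proof* Fix $j$, and take $W,\pi,\bar k$ as in Lemma 3.1. At most one update starts from level $j$, so
$$\pi\sum_{k\ge\bar k}\Pr(j_k=j,\ x^k\in W)\le\sum_k\Pr(j_k=j,\ j_{k+1}=j+1)\le1 .$$
Almost surely, therefore, only finitely many $k$ satisfy both $j_k=j$ and $x^k\in W$. For each $j$, countably many such open sets $W$ cover the infeasible global minimizers of $P_j$. We discard the countably many null events so obtained, together with the event $\delta_k\not\to0$.

*Case 1: $j_k=j$ for all large $k$.* Accumulation points exist, and each of them, say $\bar x$, minimizes $P_j$. It cannot lie in any of the sets $W$ chosen for level $j$, so it is feasible. Thus $f^\star\le f(\bar x)=\min_\Omega P_j\le f^\star$, which gives (i) and (ii).

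*Case 2: $j_k\to\infty$.* By (4), $v_k\to0$ and $\limsup f(x^k)\le f^\star$. This gives (i). □

To prove finite updating, we must exclude (3) near $\mathcal S$. Without a constraint qualification, the gradients of $v$ may vanish there to arbitrarily high order. The next result shows that exactness still keeps them large enough, even after they are combined with gradients of $f$ and averaged over nearby points.

**Proposition 3.1** *Let Problem (1) be tame, let $\bar x\in\mathcal F$ be a local minimizer of $P_j$, and let $M>0$. There is a neighborhood $U$ of $\bar x$ such that*
$$|\zeta|>M\,v(x)$$
*whenever $x\in U\setminus\mathcal F$, $\ 0\le\gamma\le\sigma\,\omega_j(v(x))$, and*
$$\zeta\in\operatorname{conv}\big\{\gamma\nabla f(y)+\nabla v(y):\ y\in\mathcal R,\ \|y-x\|_\infty\le v(x)^2\big\}. \tag{5}$$

*Proof* Dots denote derivatives in $t$. By (D1), a nonnegative definable function of $t>0$ that tends to $0$ as $t\downarrow0$ has nonnegative derivative for small $t$. Applying this to $b\pm a$, we find that definable functions $a,b$ satisfy
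$$|a|\le b\ \text{ and }\ b(0^+)=0\quad\Longrightarrow\quad|\dot a|\le\dot b\ \text{ for small }t. \tag{6}$$

Suppose that the assertion fails. Let $B$ be the set of $x\in\Omega\setminus\mathcal F$ for which some admissible $\gamma$ and $\zeta$ satisfy $|\zeta|\le Mv(x)$. Then $\bar x$ lies in the closure of $B$. By Carathéodory's theorem, $n+1$ points $y$ suffice in (5), so $B$ is definable.

By (D2) and (D3), there are a definable curve $x(t)\in B$ tending to $\bar x$, and definable choices of $\gamma(t)$, of points $y_i(t)\in\mathcal R$ and of convex weights $\lambda_i(t)$, $i=0,\dots,n$, as follows. With $V(t)=v(x(t))>0$ and
$$\zeta=\sum_i\lambda_i\big(\gamma\nabla f(y_i)+\nabla v(y_i)\big),$$
we have
$$\|y_i-x\|_\infty\le V^2,\qquad 0\le\gamma\le\sigma\omega_j(V),\qquad|\zeta|\le MV .$$
From now on $t$ is sufficiently small. By (D1), we may assume that $x$, $y_i$, $V$ and $f\circ x$ are $C^1$ and that the coordinates of $x$ are monotone. Also $V(0^+)=0$, so $\dot V\ge0$.

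Let $L$ be a Lipschitz constant of $f$ and $v$ near $\bar x$ for the $\ell_\infty$ norm. Then $|f(y_i)-f(x)|\le LV^2$. Applying (6) to this difference and to the coordinates of $y_i-x$ gives
$$\Big|\frac{d}{dt}f(y_i)-\frac{d}{dt}f(x)\Big|\le2LV\dot V,\qquad\|\dot y_i-\dot x\|_\infty\le2V\dot V .$$
Since $y_i\in\mathcal R$, we have $\frac{d}{dt}f(y_i)=\langle\nabla f(y_i),\dot y_i\rangle$ and $\|\nabla f(y_i)\|_1\le L$. The same argument applies to $v$. Therefore
$$\Big|\langle\nabla f(y_i),\dot x\rangle-\frac d{dt}f(x)\Big|\le4LV\dot V,\qquad\big|\langle\nabla v(y_i),\dot x\rangle-\dot V\big|\le4LV\dot V. \tag{7}$$

Next we use the minimality of $\bar x$. The definable function $P_j(x(t))-P_j(\bar x)$ is nonnegative and tends to $0$, so its derivative is nonnegative. This means that $\frac d{dt}f(x)\ge-\dot V/\omega_j(V)$, whence
$$\gamma\,\frac d{dt}f(x)\ge-\sigma\dot V. \tag{8}$$
From (7), (8) and $\gamma\le\varepsilon_0$ we obtain
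$$MV|\dot x|\ \ge\ \langle\zeta,\dot x\rangle\ \ge\ \big(1-\sigma-4L(1+\varepsilon_0)V\big)\dot V\ \ge\ \frac{1-\sigma}2\,\dot V .$$
Thus
$$\frac d{dt}\ln V\le \frac{2M}{1-\sigma}\,|\dot x| .$$
The coordinates of $x$ are monotone and bounded, so $|\dot x|$ is integrable near $0$. It follows that $\ln V(t)$ is bounded below as $t\downarrow0$. This contradicts $V(0^+)=0$. □

A finite difference taken across a kink need not be close to any gradient. For tame problems, this happens with summable probability. Let $\mathcal B_k$ be the event that $0<v_k\le1$ and that, for some $i$, either $y_i^k\notin\mathcal R$ or $|w_i^k-\nabla Q_k(y_i^k)|>v_k$.

**Lemma 3.2** *If Problem (1) is tame, there is a constant $C$, independent of the solver and of $\{\tau_k\}$, such that $\Pr(\mathcal B_k)\le C\tau_k$ for all $k$.*

*Proof* The cubes $x+2r(x)[-1,1]^n$ with $0<v(x)\le1$ lie in a fixed compact box $Z\subset\Omega$. Let $L$ be a Lipschitz constant of $f$ and $v$ on $Z$.

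Let $\psi$ be the restriction of $f$ or $v$ to a segment in $Z$ parallel to a coordinate axis. By (D1), the segment splits into at most $N$ intervals in whose interiors $\psi'$ exists and is monotone, with $N$ independent of the segment. Hence $\psi'$ agrees almost everywhere with a function of total variation at most $4LN$.

Parametrize the segment by $[-2r,2r]$. The variation bound gives
$$\int_{-r}^r|\psi'(t+\theta)-\psi'(t)|\,dt\le4LN\theta,\qquad 0\le\theta\le r.$$
Averaging over $\theta\in[0,h]$, where $0<h\le r$, yields
$$\frac1{2r}\int_{-r}^r\Big|\frac{\psi(t+h)-\psi(t)}h-\psi'(t)\Big|\,dt\le\frac{LNh}{r}.$$

Condition on the history up to Step 1, and suppose that $0<v_k\le1$. Then $y_i^k\in\mathcal R$ almost surely. By Fubini's theorem and summation over the coordinates,
$$\mathbb E\,|w_i^k-\nabla Q_k(y_i^k)|\le(1+\varepsilon_0)\,nLN\,\frac{h_k}{r_k}=(1+\varepsilon_0)\,nLN\,\tau_kv_k .$$
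Markov's inequality and a union bound give the claim with $C=(1+\varepsilon_0)n(n+1)LN$. □

We can now prove the main result.

**Theorem 3.2** *Let Assumptions 2.1 and 3.1 hold, and let Problem (1) be tame. Let $J$ be the total number of updates of Algorithm 1.*

*(i) If $j^\star=\infty$, then $J=\infty$ almost surely.*

*(ii) If $j^\star<\infty$, then $J<\infty$ almost surely. More precisely, there are $\bar\delta>0$ and $C$, independent of the solver and of $\{\tau_k\}$, such that almost surely*
$$j^\star\le J\le j^\star+1+\#\{k:\delta_k>\bar\delta\}+Y, \tag{9}$$
*where $Y$ is a nonnegative integer random variable with $\mathbb EY\le C\sum_k\tau_k$.*

*Proof* Part (i) and the first inequality in (9) follow from Theorem 3.1(ii).

Let $j^\star<\infty$. Every point of $\mathcal S$ minimizes $P_{j^\star}$. Apply Proposition 3.1 at each of these points, with $j=j^\star$ and $M=2$. This gives an open set $U$, with $\mathcal S\subset U\subset\{v<1\}$, on which the conclusion of that proposition holds.

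The compact sets $\{P_{j^\star+1}\le f^\star+\delta\}$ decrease to $\mathcal S$ as $\delta\downarrow0$. Hence one of them, say for $\delta=\bar\delta>0$, is contained in $U$. Since $P_j$ is nondecreasing in $j$,
$$\{x\in\Omega:P_j(x)\le f^\star+\bar\delta\}\subset U\qquad\forall j>j^\star. \tag{10}$$

Suppose that an update occurs at an iteration $k$ with $j_k>j^\star$ and $\delta_k\le\bar\delta$. Then $x^k\in U\setminus\mathcal F$ by (10). Also $\gamma=\omega_{j_k}(v_k)$ satisfies $\gamma\le\sigma\omega_{j^\star}(v_k)$ by (2).

If $\mathcal B_k$ did not occur, (3) would give a convex combination $\zeta$ of the vectors $\nabla Q_k(y_i^k)$ with $|\zeta|\le2v_k$. Since $r_k\le v_k^2$, this $\zeta$ satisfies (5) at $x^k$, contradicting the choice of $U$. So $\mathcal B_k$ occurs.

At most $j^\star+1$ updates start from the levels $0,\dots,j^\star$. Thus (9) holds with $Y$ equal to the number of events $\mathcal B_k$ that occur. Lemma 3.2 bounds $\mathbb EY$. Together with Assumption 3.1, this shows that the right-hand side of (9) is almost surely finite. □

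**Remark 3.1** The test also locates the exactness threshold. In case (ii), suppose that all gaps are at most $\bar\delta$. Then, with probability at least $1-C\sum_k\tau_k$, the final level is the first exact level or the next one.

For subanalytic data, the argument of [12, 13] shows that an exact level always exists when the exponent is updated.

**Corollary 3.1** *Let Assumptions 2.1 and 3.1 hold, let $f$ and $v$ be globally subanalytic on $\Omega$, and let $\beta=\frac12$. Then, almost surely, Algorithm 1 makes finitely many updates, its final level is exact, and all its accumulation points are global solutions.*

*Proof* By (D4), $(f^\star-f)^+\le c\,v^a$ on $\{v\le1\}$ for some $a,c>0$. Enlarge $c$ so that $c\ge f^\star-\inf_\Omega f$. Then $f^\star-f\le cv$ on $\{v>1\}$.

If $\alpha_j\le a$ and $\varepsilon_j\le1/c$, these two inequalities give $P_j\ge f^\star$ on $\Omega$. So $j^\star<\infty$, and Theorems 3.1 and 3.2 apply. □

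The smooth problems of [7] need not be tame, but they are covered as well. We say that a *local error bound* holds at $\bar x\in\mathcal F$ if $\operatorname{dist}(x,\mathcal F)\le\kappa\,v(x)$ for some $\kappa>0$ and all $x$ near $\bar x$. MFCQ at $\bar x$ implies such a bound [19]. The converse fails, for example, for a linear equality written as two inequalities.

**Theorem 3.3** *Let Assumptions 2.1 and 3.1 hold, let $f$ and $g$ be $C^1$, and let $1<q<\infty$. If a local error bound holds at every global solution, then Algorithm 1 almost surely makes finitely many updates.*

*Proof* At infeasible points $v$ is $C^1$, with
$$\nabla v(x)=\sum_i\Big(\frac{G_i(x)^+}{v(x)}\Big)^{q-1}\nabla G_i(x). \tag{11}$$
Consider a run with $\delta_k\to0$ and infinitely many updates. By (4), there is a subsequence of updating iterations along which $x^k\to\bar x\in\mathcal S$ and $0<v_k\to0$. We work along this subsequence.

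Let $x^k+p^k$ be a nearest feasible point to $x^k$, so that $|p^k|\le\kappa v_k$ for large $k$. Convexity of $z\mapsto\|z^+\|_q$ gives
$$\langle\nabla v(x^k),p^k\rangle\le\big\|\big(G(x^k)+DG(x^k)p^k\big)^+\big\|_q-v_k=o(|p^k|)-v_k .$$
Hence $\liminf|\nabla v(x^k)|\ge1/\kappa$.

Uniformly for $\|z-x^k\|_\infty\le2v_k^2$, we have $G(z)^+-G(x^k)^+=O(v_k^2)$. Such points $z$ are therefore infeasible for large $k$, and
$$\frac{G(z)^+}{v(z)}-\frac{G(x^k)^+}{v_k}\to0 .$$
By (11), $\nabla v(z)-\nabla v(x^k)\to0$ uniformly in these $z$.

Apply the mean value theorem to each difference quotient, and use $\omega_{j_k}(v_k)\le\varepsilon_{j_k}\to0$. This gives $w_i^k-\nabla v(x^k)\to0$ for every $i$. The left-hand side of (3) thus has lower limit at least $1/\kappa$, while its right-hand side tends to $0$. This is a contradiction. □

For smooth data, sampling can be dropped and the cost reduced to that of the test in [7].

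**Proposition 3.2** *Let Assumptions 2.1 and 3.1 hold, let $f$ and $g$ be $C^1$, and let $1<q<\infty$. Set all $\xi_i^k=0$ in Algorithm 1, so that the test is deterministic and uses $n$ additional evaluations. Then Theorems 3.1 and 3.3 remain valid. If, in addition, $q\ge2$ and the derivatives of $f$ and $g$ are locally Lipschitz, then Theorem 3.2 and Corollary 3.1 remain valid under their respective hypotheses.*

*Proof* In Lemma 3.1, the function $\bar Q$ is now $C^1$ near $\bar x$, with $\nabla\bar Q(\bar x)=0$. So $|w_0^k|\le v_k$ whenever $j_k=j$, $x^k$ is close to $\bar x$ and $h_k$ is small. The lemma therefore holds with $\pi=1$, and Theorem 3.1 follows. The proof of Theorem 3.3 applies to any choice of the $\xi_i^k$ in $[-1,1]^n$.

For the last assertion it suffices to recover Lemma 3.2. Let $0<v_k\le1$, so that $x^k\in\mathcal R$ and $h_k\le\tau_kv_k^3$. Let $\|z-x^k\|_\infty\le h_k$. If $\tau_k$ is below a constant depending only on the problem, then $v(z)\ge v_k/2$.

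Since $t^{q-1}$ is Lipschitz on $[0,1]$, formula (11) gives $\nabla v(z)-\nabla v(x^k)=O(h_k/v_k)$. Also $\nabla f(z)-\nabla f(x^k)=O(h_k)$. Hence
$$|w_0^k-\nabla Q_k(x^k)|=O(\tau_kv_k^2)$$
with a uniform constant. So there is $\bar\tau>0$ such that $\mathcal B_k$ cannot occur when $\tau_k\le\bar\tau$. Lemma 3.2 thus holds with $C=1/\bar\tau$. □

## 4 A Consequence for Local Searches

In [7], the output of the global solver is refined by a local search. Attraction to a global minimizer is proved there under a second-order condition and isolation among the stationary points.

For tame problems, neither condition is needed for attraction to the set $\mathcal S$. For a fixed penalty parameter, this follows from the finiteness of the set of Clarke critical values [16]. Proposition 3.1 shows that the accuracy required of the starting point does not depend on the parameter.

**Theorem 4.1** *Let Problem (1) be tame, let $\beta=1$, and let $j^\star<\infty$. There is $\hat\delta>0$ such that, for every $j>j^\star$, all Clarke stationary points of $P_j$ in*
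$$\mathcal L_j=\{x\in\Omega:P_j(x)\le f^\star+\hat\delta\}$$
*are global solutions of Problem (1).*

*Consequently, let a sequence $\{z^i\}$ start in $\mathcal L_j$, have nonincreasing values of $P_j$, and have only Clarke stationary accumulation points. Then $\operatorname{dist}(z^i,\mathcal S)\to0$.*

*Proof* Take $\hat\delta\le\bar\delta$, with $\bar\delta$ as in (10). If $x\in\mathcal L_j\setminus\mathcal F$, then $\partial(\varepsilon_jP_j)(x)$ lies in the closure of the set in (5) with $\gamma=\varepsilon_j$. Its elements have norm at least $2v(x)>0$, so $x$ is not stationary.

Every feasible stationary point outside $\mathcal S$ belongs to the definable set
$$B=\{x\in\mathcal F:\ f(x)>f^\star,\ \ 0\in\partial f(x)+c\,\partial v(x)\text{ for some }c\ge0\},$$
which does not depend on $j$. Suppose that $\inf_Bf=f^\star$. By compactness, (D1) and (D2), there is a $C^1$ curve $x(t)\in B$ tending to a point of $\mathcal S$.

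A locally Lipschitz definable function $\phi$ satisfies $\frac d{dt}\phi(x(t))=\langle\zeta,\dot x(t)\rangle$ for almost every $t$ and all $\zeta\in\partial\phi(x(t))$ [20, Theorem 5.8]. Apply this to $f$ and $v$. Since $v(x(t))\equiv0$, the definition of $B$ gives $\frac d{dt}f(x(t))=0$ almost everywhere. Thus $f(x(t))\equiv f^\star$, a contradiction.

It therefore suffices to require also $\hat\delta<\inf_Bf-f^\star$, where $\inf\emptyset=+\infty$. The last assertion follows because $\{z^i\}$ stays in the compact set $\mathcal L_j$. □

## 5 Negative Results

We first show that Theorem 3.2 fails for the test of [7].

**Example 5.1** Consider $\min x^2$ subject to $x^4\le0$ and $-1\le x\le1$. Every penalty parameter $\varepsilon>0$ is exact. With error-free gradient estimates, test (7) of [7] calls for an update at a point with $0<|x|<1$ if
$$\varepsilon(2|x|+x^4)>4\rho|x|^3,$$
where $\rho\in(0,1)$ is fixed. This holds whenever $x^2<\varepsilon/(2\rho)$. Such points have arbitrarily small gap $x^2+x^4/\varepsilon$. A solver can therefore meet any positive tolerances and still cause an update at every iteration.

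Next we show that tameness cannot be replaced by smoothness, whatever local test is used. Let $\varrho:[0,\infty)\to[0,\infty)$ satisfy $\varrho(t)\to0$ as $t\downarrow0$. Consider a rule that, at each iteration, either keeps or raises the level. We call it *$\varrho$-local* if its decision at iteration $k$ depends only on:

- its own random choices, the bounds, and the points $x^0,\dots,x^k$;
- the restrictions of $f$ and $g$ to the closed $\ell_\infty$ balls of radius $\varrho(v(x^i))$ about $x^i$, for $i\le k$.

Algorithm 1 is $\varrho$-local with $\varrho(t)=2t^2$. Any rule that uses only values and derivatives of arbitrary order at the infeasible iterates is also $\varrho$-local for this $\varrho$.

**Proposition 5.1** *Suppose that a $\varrho$-local rule almost surely produces only feasible accumulation points on every $C^\infty$ problem satisfying MFCQ at its global solutions, for every solver satisfying Assumption 3.1. Then there are a $C^\infty$ problem with $n=p=1$ and $j^\star=0$, and a solver satisfying Assumption 3.1, for which the rule almost surely makes infinitely many updates.*

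*Proof* Take $l=-2$, $u=2$, $z_j=2^{-j}$ and $I_j=[0.9z_j,1.1z_j]$. Let $\chi_j:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $I_j$, and supported in $[0.8z_j,1.2z_j]$. These supports are disjoint. Choose decreasing numbers $t_j\in(0,1)$ with
$$t_j\|\chi_j\|_{C^j}\le2^{-j},\qquad\varrho(t_j)\le z_j/10,\qquad\varphi_j(t_j)\le2^{-j}.$$
Put $f=0$ and $g=\sum_jt_j\chi_j$. The data are $C^\infty$ and every level is exact.

Let the solver return $z_j$ whenever the level is $j$. Its gap is then $\varphi_j(t_j)\le2^{-j}$. It suffices to show that the level tends to infinity almost surely, since Assumption 3.1 then holds too.

Suppose not, and let $j$ be the least level at which the rule stays forever with positive probability. Choose $C^\infty$ functions $\tilde f,\tilde g$ such that:

- $\tilde f\ge0$, with $\tilde f=0$ on $[0,\infty)$ and $\tilde f\ge1$ on $(-\infty,-1]$;
- $\tilde g=t_i$ on $I_i$ for $i\le j$, and $\tilde g\ge t_j$ on $[-1,\infty)$;
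- $\tilde g(x)=x+1+t_j$ for $x\le-1$.

The new problem has feasible set $[-2,-1-t_j]$, and MFCQ holds at all its feasible points. Its penalty function at level $j$ is everywhere at least $\varphi_j(t_j)$, with equality at $z_j$.

On the new problem, let the solver return $z_i$ at each level $i\le j$, and a global minimizer of the penalty function at higher levels. As long as the level is at most $j$, the rule receives the same information on the two problems. By the choice of $j$, it almost surely leaves the levels below $j$, so the gaps are eventually zero. With positive probability it stays at level $j$, and the iterates are then eventually equal to the infeasible point $z_j$. This contradicts the hypothesis on the rule. □

## 6 Conclusions

For tame Lipschitz problems on a box, exactness of the penalty function is necessary and sufficient for almost surely finite updating in Algorithm 1, provided that the solver's gaps tend to zero. The test needs a fixed number of function values near the current point and no estimate of those gaps. For globally subanalytic problems, updating the exponent makes the exactness condition automatic. Proposition 5.1 shows that no convergent local rule extends the equivalence to all smooth problems.

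The analysis assumes exact function values, and the difference steps become very small near the feasible set. We make no claim about noisy evaluations or numerical performance.
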